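# The Price of a Modular Emulator in Frequentist Computer Model Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the calibration method of Wong, Storlie and Lee, an emulator is fitted to $m$ simulator runs without reference to the $n$ experimental responses, and is then inserted into least squares. This paper determines what this modularity costs. We work with Hölder classes, Gaussian errors, a quasi-uniform experimental design and a criterion with quadratic growth.

We prove a lower bound on the worst-case mean calibration error of *every* modular Lipschitz emulator with a given uniform accuracy. For simulators with jitter the bound is sharp at every accuracy level, provided that $m$ is polynomial in $n$ and large enough for root-$n$ calibration to be possible. When the smoothness of the physical reality is below an explicit threshold, accurate emulation and accurate calibration conflict. Feedback from the responses removes the conflict.

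For example, take a simulator with bounded second derivatives, at least two inputs and a bounded discrepancy. To calibrate at the root-$n$ rate, a rate-optimal emulator then needs $n$ times as many runs without feedback as with it. The same gap occurs for deterministic simulators with more than four parameters.

## 1 Introduction

A computer model is calibrated by choosing its parameters so that its output agrees with measurements. Let $\zeta$ be the physical reality and $\eta(x,\theta)$ the simulator, with $p$ inputs $x$ and $d$ parameters $\theta$. The *experimental data* and the *simulator data* are
$$
y_i=\zeta(x_i)+\varepsilon_i\quad(i\le n),\qquad y_j'=\eta(x_j',\theta_j')+\tau\xi_j\quad(j\le m), \tag{1}
$$
where $\tau\ge0$ is the size of the numerical jitter. Kennedy and O'Hagan (2001) analysed such data with Gaussian process priors. Wong, Storlie and Lee (2017), henceforth WSL, define the target $\theta_0$ by $L_2$ projection and the discrepancy by $\delta_0=\zeta-\eta(\cdot,\theta_0)$. They fit an emulator $\hat\eta$ to the simulator data, hold it fixed, and estimate $\theta_0$ by least squares.

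Theorem 1 of WSL gives the rate $n^{-1/2}$ for bounded $\delta_0$ when $\eta$ is known, and WSL expect this rate to persist if $m$ grows fast enough. They allow any emulator. They also consider letting the experimental data influence the emulator, but decide against it for fear of bias. Following Liu, Bayarri and Berger (2009), we call an emulator built without this influence *modular*.

We ask how far the method can be improved by a better choice of modular emulator. Let $\eta$ have smoothness $s\ge2$ and $\zeta$ smoothness $\beta\in[0,s]$. Under the assumptions of Section 3, our findings are as follows.

1. The accuracy of a modular Lipschitz emulator implies a *lower* bound on its calibration error. The emulator may be nonlinear in the data, and its design may be sequential and randomized.
2. For $\tau>0$, root-$n$ calibration requires $m\gtrsim m_0=n^{(2s+d)/(2s-2)}$ if the runs are chosen without the responses. For polynomial budgets $m\ge m_0$ we find the whole trade-off between the two errors, up to constants. At $m=m_0$ it is nontrivial exactly when $\beta<p(s-1)/(2s+d)$.
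3. In the same range, an emulator that uses the same runs and also the responses attains the optimal emulation rate and the root-$n$ calibration rate together.

We close with some related work. Tuo and Wu (2015) prove efficiency of $L_2$ calibration by assuming that the errors of the emulator and of its gradient are $o_p(n^{-1/2})$. The rate $m^{-(s-1)/(2s+d)}$, which underlies $m_0$, is the known rate for locating a minimum under a passive design (Tsybakov, 1990; Akhavan, Gogolashvili and Tsybakov, 2024).

The tension between estimating a function and plugging it in goes back to Goldstein and Messer (1992) and Bickel and Ritov (2003). The closest lower bounds that we know are of two kinds. McGrath and Mukherjee (2022) show that prediction-optimal tuning can be suboptimal for a doubly robust functional, within the family of wavelet projection estimators. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs for all estimators.

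Neither kind covers the present problem. The emulator is arbitrary, and least squares evaluates it at a point chosen by the data, so the estimate need not have a linear expansion. Our proof replaces linearization by an exact identity for the *minimum value* of the criterion.

Section 2 formulates the problem and describes two emulators. Section 3 states the theory, Section 4 applies it to deterministic simulators, and Section 5 concludes. All proofs are in the supplement that follows.

## 2 Calibration With and Without Feedback

### 2.1 A Formulation of Modularity

Let $\mathcal X=[0,1]^p$ and $\Theta=[-1,1]^d$. The simulator can be run anywhere in $\mathcal X\times[-2,2]^d$. The points $x_1,\dots,x_n$ are fixed and distinct, with empirical distribution $F_n$. We identify a function of $x$ with its vector of values, and write $\eta_\theta=\eta(\cdot,\theta)$ and $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$. The Euclidean norm is $|\cdot|$. Put
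$$
M(\theta)=\|\zeta-\eta_\theta\|_n^2,\qquad M_n(\theta)=\|y-\eta_\theta\|_n^2,\qquad \theta_0=\operatorname*{argmin}_\Theta M .
$$
This is the target of WSL with weighting distribution $F_n$, so no quadrature error arises.

An emulator is a data-dependent continuous map $\theta\mapsto\hat\eta_\theta\in\mathbb R^n$. Its calibration estimate is any measurable choice of
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\|y-\hat\eta_\theta\|_n^2. \tag{2}
$$
The emulator is **modular** if neither its runs nor its fit depend on $y$. They may depend on the $x_i$, on earlier runs and on auxiliary randomness.

The emulator is **$r$-accurate** if, for every $(\eta,\zeta)$ in the class $\mathcal P$ defined below, with probability at least $3/4$,
$$
\|\hat\eta_\theta-\eta_\theta\|_n\le r\quad\text{and}\quad \|\hat\eta_\theta-\hat\eta_{\theta'}\|_n\le\Lambda|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{3}
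$$
The second requirement is Assumption 3(a) of WSL, applied to the function that replaces $\eta$. The calibration risk is
$$
R(\hat\eta)=\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_0|.
$$

Three functions of a resolution $h\in(0,1]$ govern the results:
$$
K(h)=\min(n,h^{-p}),\qquad N(h)=K(h)h^{-d},\qquad \Delta(h)=K(h)^{-\beta/p}h^{s-1}.
$$
Here $N(h)$ counts the features of the simulator at scale $h$, and $\Delta(h)$ is the distance by which such features can move $\theta_0$.

### 2.2 Estimation when the Emulator is Modular

The following emulator will attain the lower bound. Run the simulator at all pairs $(x_i,t_k)$, where $t_k\in b\mathbb Z^d\cap[-2,2]^d$ and $b=5(n/m)^{1/d}$. For $b\le1$ this takes at most $m$ runs. Let $Y_k\in\mathbb R^n$ hold the outputs at $t_k$.

Fix $W\in C_c^\infty((-1,1)^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Define the weights
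$$
w_k^\lambda(\theta)=(b/\lambda)^dW\{(t_k-\theta)/\lambda\}.
$$

Let $J$ be the least integer with $2^{Jp}\ge K(h)$. For $0\le j\le J$, let $V_j\subset\mathbb R^n$ consist of the piecewise polynomials of degree less than $s$ on dyadic cubes of side $2^{-j}$. If $K(h)=n$, enlarge $V_J$ to $\mathbb R^n$. Let $Q_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$. With $h_0=m^{-1/(2s+d)}$ and $\kappa=p/(d+1)$, set
$$
\hat\eta^{\,h}_\theta=\sum_{j=0}^J Q_j\sum_k w_k^{\lambda_j}(\theta)Y_k,\qquad \lambda_j=\max\{h_0,\,2^{-\kappa(J-j)}h\}. \tag{4}
$$
Components that are coarse in $x$ are undersmoothed in $\theta$. They matter most for calibration, and there are too few of them to spoil the accuracy.

### 2.3 Estimation when the Emulator Uses the Experimental Data

Suppose that $\hat\eta$ is an accurate emulator, and that $\widetilde M$ is a criterion whose minimizer estimates $\theta_0$ well. Put
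$$
\widehat M(\theta)=\|y-\hat\eta_\theta\|_n^2,\qquad M^\dagger(\theta)=\widetilde M(\theta)-\widetilde M(0)+\widehat M(0).
$$
If both functions are positive on $\Theta$, rescale the residual:
$$
\tilde\eta_\theta=y-(y-\hat\eta_\theta)\{M^\dagger(\theta)/\widehat M(\theta)\}^{1/2}. \tag{5}
$$
Otherwise put $\tilde\eta_\theta=y-\{\widetilde M(\theta)-\min\widetilde M\}^{1/2}\mathbf 1$. In both cases, least squares with $\tilde\eta$ minimizes $\widetilde M$.

For $\tau>0$ we use $\hat\eta=\hat\eta^{\,h_*}$, with $h_*$ given below, and $\widetilde M(\theta)=\|y-\hat\eta^{\,h_0}_\theta\|_n^2$. The update is in the spirit of targeted learning (van der Laan and Rubin, 2006).

## 3 Theoretical Results

The following assumptions hold throughout.

**Assumption 1 (Errors).** The variables $\varepsilon_i\sim N(0,\sigma^2)$ and $\xi_j\sim N(0,1)$ are independent. The constants $\sigma>0$ and $\tau\ge0$ are fixed.

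**Assumption 2 (Design).** For some $C_0$, every cube $Q\subset\mathcal X$ of side $\ell\ge C_0n^{-1/p}$ satisfies $C_0^{-1}\ell^p\le F_n(Q)\le C_0\ell^p$.

**Assumption 3 (Function class and identification).** Fix $s\ge2$ and $0\le\beta\le s$. The class $\mathcal P$ consists of all $(\eta,\zeta)$ with $\|\eta\|_{C^s}\le L$, $\|\zeta\|_{C^\beta}\le L$ and
$$
M(\theta)-M(\theta_0)\ge\tfrac12|\theta-\theta_0|^2\qquad(\theta\in\Theta).
$$

Here $\|\cdot\|_{C^\gamma}$ is the Hölder norm based on derivatives of order less than $\gamma$, and $\|\cdot\|_{C^0}$ is the supremum norm. Thus $\beta=0$ is the bounded discrepancy of WSL's Theorem 1.

We fix $L$, and then $\Lambda$, sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n,m,r$ or $h$. All statements are for sufficiently large $n$. We call $m$ *polynomial* if it is at most a fixed power of $n$.

Define $h_*$ by $N(h_*)=mh_*^{2s}$ if $\tau>0$, and by $N(h_*)=m$ if $\tau=0$. Put $r_*=h_*^s$. For $\tau>0$,
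$$
h_*=\min\{m^{-1/(2s+p+d)},\ (n/m)^{1/(2s+d)}\}.
$$
The first statement records the limits for the two tasks taken separately. These bounds are of classical type (Stone, 1982; Tsybakov, 1990).

**Proposition 1 (Separate benchmarks).**

(i) For some $c>0$, no emulator is $cr_*$-accurate.

(ii) Every estimator of $\theta_0$ has worst-case mean error $\gtrsim n^{-1/2}$.

(iii) If $\tau>0$ and the runs do not depend on $y$, this error is also $\gtrsim m^{-(s-1)/(2s+d)}$.

The main lower bound links the two tasks.

**Theorem 1 (Lower bound for every modular emulator).** Let $\tau\ge0$. There is $c>0$ such that the following hold whenever $0<h\le c$, $r\le ch$ and
$$
m(r^2+h^{2s})\le c\,(\tau^2+h^{2s})N(h). \tag{6}
$$

(i) Every $r$-accurate modular emulator has $R(\hat\eta)\ge c\Delta(h)$.

(ii) If $r\le c\Delta(h)$, this remains true without the Lipschitz requirement in (3).

(iii) Let $\beta=0$. For each $C'$ there is $c'>0$ with the following property. Suppose that $n^{-1/2}\le h^{s-1}\le c'$ and $r\le C'h^{s-1}$. Suppose also that, on the event (3), the error $\hat\eta_\theta-\eta_\theta$ of the emulator in (i) is $C'h^{s-1}$-Lipschitz in $\theta$. Then $\sup_{\mathcal P}\mathbb P(|\hat\theta-\theta_0|\ge c'h^{s-1})\ge c'$.

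Part (ii) applies to emulators with $r\asymp r_*$ and $h\asymp h_*$ whenever $\beta<1$. Part (iii) shows that, if the gradient is emulated at the corresponding rate, the loss also occurs in probability.

For $\tau>0$, let $h(r)$ solve $N(h)=mr^2$. Explicitly,
$$
h(r)=\min\{(mr^2)^{-1/(p+d)},\ (mr^2/n)^{-1/d}\}.
$$

**Theorem 2 (The exact trade-off).** Let $\tau>0$, and let $m\ge m_0=n^{(2s+d)/(2s-2)}$ be polynomial. There is $C_1$ such that, uniformly over $C_1r_*\le r\le1$,
$$
\inf\{R(\hat\eta):\hat\eta\text{ is modular and }r\text{-accurate}\}\ \asymp\ n^{-1/2}+\Delta\{h(r)\}.
$$
An emulator of the form (4) attains this order.

The second term *increases* as $r$ decreases.

**Theorem 3 (Feedback removes the trade-off).** Under the conditions of Theorem 2, the emulator (5) is $Cr_*$-accurate for some constant $C$, and $R(\tilde\eta)\lesssim n^{-1/2}$.

Call an emulator *rate-optimal* if it is $Cr_*$-accurate, where $C$ is fixed and sufficiently large.

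**Corollary 1 (Simulation budget).** Under the conditions of Theorem 2, some rate-optimal modular emulator has $R(\hat\eta)=O(n^{-1/2})$ if and only if $m\gtrsim m_1$, where
$$
m_1=\begin{cases}n^{(2s+p+d)/\{2(s-1+\beta)\}},&p\le2(s-1+\beta),\\[2pt] n\,m_0^{\,1-2\beta/p},&p>2(s-1+\beta).\end{cases}
$$
Moreover, $m_1/m_0\to\infty$ if and only if
$$
\beta<\beta_*:=\frac{p(s-1)}{2s+d}.
$$
For $\beta=0$ we have $m_1/m_0=n^{\min\{1,\,p/(2s-2)\}}$.

The threshold separates the settings of the two theorems of WSL. Under the bounded discrepancy of their Theorem 1, rate-optimal modular emulation has a polynomial price. The entropy condition in their Theorem 2 corresponds, for Hölder classes, to $\beta>p/2>\beta_*$. For such $\beta\le s$, the emulator (4) makes modularity free.

## 4 Application to Deterministic Simulators

Many simulators have no jitter. The loss persists for them when there are sufficiently many parameters. In this section $h_*=\min\{m^{-1/(p+d)},(n/m)^{1/d}\}$.

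**Theorem 4 (No jitter).** Let $\tau=0$, $\beta=0$ and $d>2s$, and let $m\ge n^{d/(2s-2)}$ be polynomial.

(i) The least risk of a rate-optimal modular emulator is of order $n^{-1/2}+h_*^{s-1}$.

(ii) There is a rate-optimal emulator of the form (5), with runs chosen independently of $y$, whose risk is $O(n^{-1/2})$.

The risk in (i) is $O(n^{-1/2})$ exactly when
$$
m\gtrsim n^{d/(2s-2)}\cdot n^{\min\{1,\,p/(2s-2)\}},
$$
so the factor of Corollary 1 reappears.

The fluid dynamics example of WSL has $p=2$ and $d=6$. For these dimensions, with $s=2$ and $\beta=0$, the worst-case budgets for root-$n$ calibration with a rate-optimal emulator are as follows.

| Simulator | Modular (necessary and sufficient) | With feedback (sufficient) |
|---|---|---|
| With jitter | $n^6$ | $n^5$ |
| Deterministic | $n^4$ | $n^3$ |

## 5 Concluding Remarks

For rough discrepancies and budgets between $m_0$ and $m_1$, no modular Lipschitz emulator serves both tasks optimally. One must either give up emulation accuracy, by the amount in Theorem 2, or use the responses beyond the least squares step. Theorem 3 shows that feedback need not change the order of the emulation error, which answers the concern about bias at the level of rates.

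The bounds are worst-case, and accuracy is measured uniformly in $\theta$. Our constructions use the value of $s$. For $\tau=0$ we have determined only the rate-optimal end of the trade-off, and only for $d>2s$ and $\beta=0$. We have not determined the trade-off for non-Lipschitz emulators outside the range of Theorem 1(ii).

## Supplement: Proofs

### S1 A Family of Simulators

Take $d+1$ cubes in $\mathcal X$ of side $1/(d+1)$ with disjoint interiors. Fix $\psi\in C_c^\infty((0,1)^p)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^p$. Place a rescaled copy of $\psi$ on each of the first $d$ cubes and normalize it. This gives $g_1,\dots,g_d$, orthonormal for $\langle\cdot,\cdot\rangle_n$. Their $C^s$ norms are bounded by Assumption 2. Write $G\theta=\sum_l\theta_lg_l$.

Divide the last cube into $K$ congruent subcubes of side $\ell\ge\max(h,2C_0n^{-1/p})$. Unless stated otherwise, $K$ is as large as possible, so that $K\asymp K(h)$. Let $\psi_1,\dots,\psi_K$ be the copies of $\psi$ on these subcubes. They are orthogonal to each other and to the $g_l$, and $\|\psi_k\|_n^2\asymp1/K$. Put
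$$
U(v)=\sum_kv_k\psi_k,\qquad \omega=\sum_k\|\psi_k\|_n^2\asymp1 .
$$

Choose $\asymp h^{-d}$ disjoint windows $c_w+(-2h,2h)^d$ in $\Theta$. Fix $\chi\in C_c^\infty((-2,2)^d)$ with $\chi(z)=z_1$ on $[-1,1]^d$. Let $a=c_0h^s$, $a'=a/h$ and $\rho=\ell^\beta$, where $c_0\le1/4$ is a small constant. For sign vectors $u_w\in\{-1,1\}^K$, define
$$
\eta^u_\theta=G\theta+a\sum_w\chi\{(\theta-c_w)/h\}\,U(u_w).
$$
For one window $w$ and $|t|\le h/2$, define
$$
\zeta_t^\pm=G(c_w+te_1/\gamma)\pm\rho U(u_w),\qquad \gamma=(1+\omega a'^2)^{-1}.
$$
Since $\ell\ge h$ and the bumps have disjoint supports, these functions obey the norm bounds of Assumption 3.

By orthogonality, the criterion for $(\eta^u,\zeta_t^\pm)$ is $|\theta-c_w-te_1/\gamma|^2$ plus a function whose Hessian is $O(a/h^2)=O(c_0)$. For small $c_0$ we therefore have $\nabla^2M\succeq I$ on $\Theta$, and the pair belongs to $\mathcal P$. The same reasoning applies to $(\eta^u,0)$.

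On $c_w+[-h,h]^d$, with $z$ the first coordinate of $\theta-c_w$,
$$
M(\theta)=|\theta-c_w-te_1/\gamma|^2+\omega(\pm\rho-a'z)^2 .
$$
Its stationary point is
$$
\theta_t^\pm=c_w+(t\pm\mu)e_1,\qquad \mu=\gamma\omega\rho a'\asymp K^{-\beta/p}h^{s-1}. \tag{7}
$$
Since $\mu\le h/4$, this point is interior to that cube. By convexity it is the calibration parameter.

Now let all signs be independent and uniform. Let $\mathcal D$ collect the simulator data and the auxiliary randomness. Given the past, each output is a known number, plus a known multiple of size $O(a)$ of at most one sign, plus jitter. Its conditional mutual information with $u$ is therefore at most
$$
\min(\log2,\ Ca^2/\tau^2)\lesssim h^{2s}/(\tau^2+h^{2s}).
$$
The chain rule bounds $I(u;\mathcal D)$ by $m$ times this quantity. Independence of the $u_w$ gives $\sum_wI(u_w;\mathcal D)\le I(u;\mathcal D)$. Hence some window, which we now fix, has
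$$
I_w:=I(u_w;\mathcal D)\lesssim\frac{mh^{2s+d}}{\tau^2+h^{2s}}. \tag{8}
$$

We use two known inequalities. In both, $v$ is uniform on $\{-1,1\}^K$.

* **Convex concentration** (Talagrand, 1988). If $f$ is convex and 1-Lipschitz on $\mathbb R^K$, then $\mathbb E\exp[z\{f(v)-\mathbb Ef(v)\}]\le e^{Cz^2}$ for all real $z$, with $C$ universal.
* **Information bound** (Russo and Zou, 2016; Xu and Raginsky, 2017). Suppose that $\mathbb Ee^{z\Psi(v,o)}\le e^{z^2\varsigma^2/2}$ for all $z$ and every fixed $o$. Then $\mathbb E\Psi(v,O)\le\varsigma\sqrt{2I(v;O)}$ for any random element $O$.

### S2 Proof of Theorem 1

Put $A(\theta)=\langle g_1,\hat\eta_\theta\rangle_n$ and $r_1=r+a\|\chi\|_\infty$. Let $E$ be the event that $A$ is $\Lambda$-Lipschitz and
$$
|A(\theta)-\theta_1|\le r,\qquad\|\hat\eta_\theta-G\theta\|_n\le r_1\qquad(\theta\in\Theta).
$$
This event depends only on $\mathcal D$. It contains the event (3), so $\mathbb P(E)\ge3/4$.

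*Step 1: an exact identity.* Define
$$
\phi(y)=\max_{\theta\in\Theta}\{\langle y,\hat\eta_\theta\rangle_n-\tfrac12\|\hat\eta_\theta\|_n^2\},\qquad y_t(v)=G(c_w+te_1/\gamma)+\rho U(v)+\varepsilon .
$$
By modularity, $\hat\eta$ does not change when $y$ does. Hence $\phi$ is convex, and $\hat\eta_{\hat\theta(y)}$ is a subgradient at $y$. Integrating along the line $t\mapsto y_t(v)$ gives the envelope identity
$$
\Phi(v):=\gamma\{\phi(y_{h/2}(v))-\phi(y_{-h/2}(v))\}=\int_{-h/2}^{h/2}A\{\hat\theta(y_t(v))\}\,dt. \tag{9}
$$

*Step 2: an accurate emulator responds weakly to $v$.* The function $v\mapsto\phi(y_t(v))$ is a maximum of affine functions with slopes $(\rho\langle\psi_k,\hat\eta_\theta-G\theta\rangle_n)_{k\le K}$. On $E$, Bessel's inequality bounds their Euclidean norms by $C\rho r_1/\sqrt K$.

Let $\Psi(v)=1_E\{\Phi(v)-\Phi(-v)\}$. For fixed $(\mathcal D,\varepsilon)$ this function is odd, so it has mean zero. It is also a signed sum of four convex Lipschitz functions. By convex concentration and Hölder's inequality, it is sub-Gaussian with $\varsigma\lesssim\rho r_1/\sqrt K$.

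Since $\varepsilon$ is independent of $(u,\mathcal D)$, the information bound, (8) and (6) give
$$
\mathbb E\Psi(u_w)\lesssim\rho r_1\sqrt{I_w/K}\lesssim\sqrt c\,\rho h^s\lesssim\sqrt c\,\mu h. \tag{10}
$$
The implied constants do not depend on $c$.

*Step 3: good calibration requires a strong response.* The vector $y_t(\pm u_w)$ is the experimental data under $\zeta_t^\pm$. Write $d_t^\pm=|\hat\theta(y_t(\pm u_w))-\theta_t^\pm|$ for the calibration error, and put $\alpha(z)=A(c_w+ze_1)$. On $E$, for $r\le h/4$,
$$
\int_{-h/2}^{h/2}\{\alpha(t+\mu)-\alpha(t-\mu)\}\,dt=\int_{-\mu}^{\mu}\{\alpha(z+\tfrac h2)-\alpha(z-\tfrac h2)\}\,dz\ge2\mu(h-2r)\ge\mu h.
$$
By (7), (9) and the Lipschitz property of $A$, on $E$ we have
$$
\Psi(u_w)\ge\mu h-\Lambda\int_{-h/2}^{h/2}(d_t^++d_t^-)\,dt. \tag{11}
$$
Take expectations over $E$ and compare with (10). For small $c$ this gives
$$
\frac1{2h}\int_{-h/2}^{h/2}\mathbb E\{1_E(d_t^++d_t^-)\}\,dt\ge\frac{\mu}{4\Lambda}. \tag{12}
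$$
The left side is at most $R(\hat\eta)$, and $\mu\asymp\Delta(h)$. This proves (i).

For (ii), remove the Lipschitz condition from $E$. Steps 1 and 2 are unchanged. Using $|A(\theta)-\theta_1|\le r$ directly in (9) gives, on $E$,
$$
\Psi(u_w)\ge2h(\mu-r)-\int_{-h/2}^{h/2}(d_t^++d_t^-)\,dt .
$$
For $r\le\mu/2$ this implies (11) with $\Lambda=1$.

For (iii), add to $E$ the condition that $f_\theta=\hat\eta_\theta-G\theta$ is $C''h^{s-1}$-Lipschitz. For a suitable $C''$ we still have $\mathbb P(E)\ge3/4$, so (12) holds. Take $c'$ so small that $C''h^{s-1}\le1/2$.

Let $\bar\theta=c_w+te_1/\gamma$, which is within $O(h^{s-1})$ of $\theta_t^\pm$. Put $H=\hat\eta_{\hat\theta}-\hat\eta_{\bar\theta}$. The optimality of $\hat\theta$ gives, on $E$,
$$
\tfrac14|\hat\theta-\bar\theta|^2\le\|H\|_n^2\le2\langle\pm\rho U(u_w)+\varepsilon-f_{\bar\theta},\,H\rangle_n .
$$
Substitute $H=G(\hat\theta-\bar\theta)+f_{\hat\theta}-f_{\bar\theta}$ and use $U(u_w)\perp g_l$. This yields
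$$
|\hat\theta-\bar\theta|\lesssim\sum_l|\langle\varepsilon,g_l\rangle_n|+r_1+h^{s-1}(1+\|\varepsilon\|_n).
$$
Thus $\mathbb E\{1_E(d_t^\pm)^2\}\lesssim h^{2s-2}$. Together with (12), the Paley–Zygmund inequality, applied with $t$ and the sign drawn uniformly, proves (iii). ∎

### S3 Proof of Proposition 1

(i) Take $\zeta=0$. Then $y$ is independent of $u$ and can be counted as auxiliary randomness. Let $h$ be a small multiple of $h_*$, so that (8) gives $I_w/K\le0.01$.

Estimate $u_{wk}$ by the sign $\hat u_k$ of $\langle\psi_k,\hat\eta_{c_w+he_1}\rangle_n$. Each wrong sign contributes at least $a^2\|\psi_k\|_n^2$ to the squared emulation error. If $r/a$ is small enough, at most $K/10$ signs are wrong on the event (3). Then
$$
\mathbb E\sum_k\hat u_ku_{wk}\ge(0.75\cdot0.8-0.25)K=0.35K.
$$
The information bound limits this expectation to $\sqrt{2KI_w}<0.15K$, a contradiction.

(ii) The pairs $\eta_\theta=G\theta$, $\zeta=G\theta_0$ form a Gaussian location model with variance $\sigma^2/n$.

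(iii) Use S1 with $K=1$ and $h$ a small multiple of $m^{-1/(2s+d)}$, so that $I_w\le0.01$. Take $\zeta=Gc_w+\rho\psi_1$. Then $y$ is independent of $(u,\mathcal D)$, and (7) gives $\theta_0=c_w+u_w\mu e_1$ with $\mu\asymp h^{s-1}$. By the information bound, every guess of $u_w$ errs with probability at least $0.4$. The mean error is therefore at least $0.4\mu$. ∎

### S4 Two Lemmas on Perturbed Criteria

Below, $\|\cdot\|_{L^q}$ denotes a moment norm, and constants may depend on $q$.

**Lemma 1.** Let $S$ be a random Lipschitz function on $\Theta$. Suppose that $\|\nabla S(\theta)\|_{L^q}\le\epsilon$ for almost every $\theta$, where $q>d$. Then any minimizer $\check\theta$ of $M+S$ satisfies $\mathbb E|\check\theta-\theta_0|\lesssim\epsilon$.

*Proof.* Morrey's inequality on the box $\Theta\cap(\theta_0+[-z,z]^d)$ shows that the supremum of $|S(\theta)-S(\theta_0)|$ over this box has $L^q$ norm $\lesssim\epsilon z$. If $z/2<|\check\theta-\theta_0|\le z$, Assumption 3 forces this supremum to be at least $z^2/8$. That event has probability $\lesssim(\epsilon/z)^q$. Multiply by $z$ and sum over $z=2^k\epsilon$, $k\ge1$. ∎

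The function $M_n-M$ equals $-2\langle\varepsilon,\eta_\theta\rangle_n$ up to a term free of $\theta$. Therefore
$$
\|\nabla(M_n-M)(\theta)\|_{L^q}\lesssim n^{-1/2}. \tag{13}
$$

**Lemma 2.** Let $h_0$ be a number with $h_0^{s-1}\lesssim n^{-1/2}$ and $n^{-C}\le h_0\le n^{-c}h_*$. Assume the following.

(a) With probability tending to one, $\hat\eta$ has uniform error $O(r_*)$ and Lipschitz constant $O(1)$.

(b) $\widetilde M$ is Lipschitz, with constant $O(1)$ on an event of probability at least $0.9$.

(c) For some random variable $T$ free of $\theta$, every $q$ and almost every $\theta$,
$$
\|(\widetilde M-M_n)(\theta)-T\|_{L^q}\lesssim h_0^s,\qquad\|\nabla(\widetilde M-M_n)(\theta)\|_{L^q}\lesssim h_0^{s-1}.
$$

Then the emulator (5) is $O(r_*)$-accurate and has risk $O(n^{-1/2})$.

*Proof.* The risk bound follows from (c), (13) and Lemma 1.

Apply Morrey's inequality on $O(h_0^{-d})$ cubes of side $\asymp h_0$ and sum the $q$th powers. This gives $\|\sup_\Theta|\widetilde M-M_n-T|\|_{L^q}\lesssim h_0^{s-d/q}$, which is $o(r_*)$ for large $q$.

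With probability tending to one, $\|y\|_n\lesssim1$ and $\sup|\widehat M-M_n|\lesssim r_*$. Hence also $\sup|M^\dagger-\widehat M|\lesssim r_*$.

Next, $M_n(\theta)\ge\|\varepsilon\|_n^2-2|\langle\varepsilon,\zeta-\eta_\theta\rangle_n|$. By Morrey's inequality, the last term tends to zero in probability uniformly in $\theta$. So $\widehat M$ and $M^\dagger$ exceed $\sigma^2/2$ on $\Theta$ with probability tending to one. On these events,
$$
\|\tilde\eta_\theta-\hat\eta_\theta\|_n=\big|M^\dagger(\theta)^{1/2}-\widehat M(\theta)^{1/2}\big|\lesssim r_* .
$$
If the event in (b) also occurs, both factors in (5) are bounded and $O(1)$-Lipschitz. ∎

### S5 Properties of the Emulator (4)

Let $\tau>0$ and let $m\ge m_0$ be polynomial. With $h_0=m^{-1/(2s+d)}$, the definitions give
$$
nh_0^{2s-2}\le1,\qquad (b/h_0)^d=5^dnh_0^{2s}\le5^dh_0^2,\qquad h_*=h_0K(h_*)^{1/(2s+d)},\qquad K(h_*)\ge n^c. \tag{14}
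$$

**Lemma 3.** Let $\beta\le\beta_*$ and $h_0\le h\le h_*$. Put $D(\theta)=\|y-\hat\eta^{\,h}_\theta\|_n^2-M_n(\theta)$. The following hold uniformly over $\mathcal P$.

(a) With probability tending to one, $\hat\eta^{\,h}$ is $O(1)$-Lipschitz and $\sup_\theta\|\hat\eta^{\,h}_\theta-\eta_\theta\|_n\lesssim h^s+\{N(h)/m\}^{1/2}$.

(b) For a number $T$ free of $\theta$, and every $q$ and $\theta$,
$$
\|D(\theta)-T\|_{L^q}\lesssim h^s,\qquad\|\nabla D(\theta)\|_{L^q}\lesssim\Delta(h)+h_0^{s-1}.
$$

*Proof.* Write $\partial$ for a first partial derivative in $\theta$. Call a term *negligible* if it is $O(m^{-k})$ for every $k$. Decompose $\hat\eta^{\,h}-\eta=B+Z$, where $B$ is deterministic and $Z$ is centred Gaussian.

*The weights.* Let $h_0\le\lambda\le1$. By (14), $b/\lambda$ is at most a negative power of $m$. Poisson summation then shows that, for fixed $f\in C_c^\infty((-1,1)^d)$, the sum $(b/\lambda)^d\sum_kf\{(t_k-\theta)/\lambda\}$ differs negligibly from $\int f$, uniformly on $\Theta$.

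Taylor expansion and the moment conditions on $W$ now show that $B^\lambda_\theta=\sum_kw_k^\lambda(\theta)\eta_{t_k}-\eta_\theta$ satisfies
$$
\|B^\lambda\|_n\lesssim\lambda^s,\qquad\|\partial B^\lambda\|_n\lesssim\lambda^{s-1}.
$$
Likewise, $\sum_k(w_k^\lambda)^2-(b/\lambda)^d\int W^2$ and its derivative are negligible, and $\sum_k(\partial w_k^\lambda)^2\lesssim(b/\lambda)^d\lambda^{-2}$.

*The bias.* Let $Q_\infty$ project onto $V_J^\perp$. Either $Q_\infty=0$ or $2^{-J}\le h$. So for $0\le\gamma\le s$ and $\|f\|_{C^\gamma}\lesssim1$, Taylor approximation gives $\|Q_jf\|_n\lesssim2^{-j\gamma}$ and $\|Q_\infty f\|_n\lesssim h^\gamma$.

We have $B=\sum_jQ_jB^{\lambda_j}-Q_\infty\eta$. Combine the levels with $\lambda_j=h_0$ into a single projection, and let $\sum'$ run over the remaining levels. Geometric summation gives $\|B\|_n\lesssim h^s$ and $\|\partial B\|_n\lesssim h^{s-1}$. Since $\kappa(s-1)>\beta_*\ge\beta$, it also gives
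$$
|\langle\zeta-\eta,\partial B\rangle_n|\lesssim h_0^{s-1}+{\sum}'2^{-j\beta}\lambda_j^{s-1}+h^{\beta+s-1}\lesssim h_0^{s-1}+\Delta(h).
$$
As $\partial\eta$ has smoothness $s-1$ in $x$,
$$
|\langle\partial\eta,B\rangle_n|+|\langle B,\partial B\rangle_n|\lesssim h_0^s+{\sum}'2^{-j(s-1)}\lambda_j^s+h^{2s-1}.
$$
This is dominated term by term by the preceding bound, because $2^j\lambda_j\le2$ and $\beta\le s$.

*The noise.* The bounds on the weights show that $\mathbb E\|Z_\theta\|_n^2$ equals a number $T$ up to a negligible term, and that its derivative is negligible. Since $\kappa d<p$,
$$
T\lesssim\sum_{j\le J}\frac{2^{jp}}{m\lambda_j^d}\lesssim\frac{N(h)}m .
$$
Use a Euclidean orthonormal basis of $\mathbb R^n$ adapted to the $Q_j$. The $n$ coordinate pairs of $(Z_\theta,\partial Z_\theta)$ are then independent. By (14), their variances are $O(nh_0^{2s})$ and $O(nh_0^{2s-2})$ respectively, and both are $O(1)$. Hence, for fixed $f$,
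$$
\|\langle f,Z\rangle_n\|_{L^q}\lesssim h_0^s\|f\|_n,\qquad\|\langle f,\partial Z\rangle_n\|_{L^q}\lesssim h_0^{s-1}\|f\|_n .
$$
These bounds also apply conditionally to $f=\varepsilon$.

By the Marcinkiewicz–Zygmund inequality, the centred versions of $\|Z\|_n^2$ and $\langle Z,\partial Z\rangle_n$ have $L^q$ norms $\lesssim\sqrt n\,h_0^{2s-1}\le h_0^s$. Finally, $\|\langle\varepsilon,\partial B\rangle_n\|_{L^q}\lesssim n^{-1/2}h^{s-1}\le\Delta(h)$, since $\beta<p/2$. These estimates cover every term of
$$
D=-2\langle\zeta-\eta+\varepsilon,\,B+Z\rangle_n+\|B+Z\|_n^2
$$
and of its derivative. This proves (b).

*Uniformity in $\theta$.* As a function of the variables $\xi_j$, the norm $\|Z_\theta\|_n$ has Lipschitz constant
$$
\lesssim\max_j(m\lambda_j^d)^{-1/2}\lesssim\{N(h)/m\}^{1/2}K(h)^{-1/(2d+2)}.
$$
For $\|\partial Z_\theta\|_n$, the Lipschitz constant is $O(n^{-1/2})$ and the mean is $O(1)$. Gaussian concentration gives
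$$
\mathbb P\big[\|Z_\theta\|_n>C\{N(h)/m\}^{1/2}\big]\le e^{-K(h)^{1/(d+1)}},\qquad\mathbb P(\|\partial Z_\theta\|_n>C)\le e^{-n}.
$$
Since $K(h)\ge n^c$, these bounds survive a union over any grid of polynomial size. The first two derivatives of $Z$ are bounded by a power of $m$ times $\max_j|\xi_j|$. A sufficiently fine polynomial grid therefore controls all of $\Theta$, which proves (a). ∎

### S6 Proofs of Theorems 2 and 3 and Corollary 1

*Theorem 2, lower bound.* The term $n^{-1/2}$ comes from Proposition 1. Take $h=c_1h(r)$. Then $h^s\le r_*\le r$ and $N(h)\ge c_1^{-d}mr^2$, so (6) holds for small $c_1$.

If $r\le ch$, Theorem 1 gives $R(\hat\eta)\gtrsim\Delta(h)\asymp\Delta\{h(r)\}$. Otherwise $mh(r)^2\lesssim mr^2\le nh(r)^{-d}$, so
$$
h(r)^{d+2}\lesssim n/m_0=n^{-(d+2)/(2s-2)}.
$$
In that case $\Delta\{h(r)\}\le h(r)^{s-1}\lesssim n^{-1/2}$, and the first term suffices.

*Theorem 2, upper bound.* Use (4) with $h=\max\{h_0,h(r/C_1)\}$, which lies in $[h_0,h_*]$. Both $h^s$ and $\{N(h)/m\}^{1/2}$ are at most $r/C_1$.

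Suppose first that $\beta\le\beta_*$. Lemma 3(a) gives $r$-accuracy when $C_1$ is large. Lemma 3(b), (13) and Lemma 1 give
$$
R(\hat\eta^{\,h})\lesssim n^{-1/2}+\Delta(h)\lesssim n^{-1/2}+\Delta\{h(r)\}.
$$
If $\beta>\beta_*$, apply the same argument with smoothness $\beta_*$. By (14), the resulting bias term is at most $K(h_*)^{-\beta_*/p}h_*^{s-1}=h_0^{s-1}\le n^{-1/2}$.

*Theorem 3.* It suffices to treat $\beta=0$. Lemma 3 with $h=h_*$ gives condition (a) of Lemma 2. With $h=h_0$ it gives conditions (b) and (c), since $N(h_0)/m\le1$. The requirements on $h_0$ follow from (14).

*Corollary 1.* For $r\asymp r_*$ we have $h(r)\asymp h_*$. By Theorem 2, the root-$n$ rate is attainable exactly when $h_*\lesssim h_1$, where $\Delta(h_1)=n^{-1/2}$. This is equivalent to $m\gtrsim N(h_1)h_1^{-2s}$.

If $p\le2(s-1+\beta)$, then $K(h_1)=h_1^{-p}$ and $h_1^{s-1+\beta}=n^{-1/2}$. Otherwise $K(h_1)=n$ and $h_1^{s-1}=n^{\beta/p-1/2}$. Substitution gives $m_1$. In both cases its exponent exceeds that of $m_0$ exactly when $\beta(2s+d)<p(s-1)$. ∎

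### S7 Proof of Theorem 4

*Lower bound in (i).* Take $r=Cr_*$ and $h=c_1h_*$. Then $h^{2s}N(h)\ge c_1^{2s-d}mr_*^2$. Since $d>2s$, condition (6) holds for small $c_1$. Also $r/h\to0$. Theorem 1 and Proposition 1(ii) give the bound.

*Upper bound in (i).* On a cube of dimension $k$, let $\mathcal T_h$ be continuous piecewise tensor-product Lagrange interpolation of degree $\lceil s\rceil$ on a uniform mesh of width $\asymp h$. It uses $O(h^{-k})$ values. It reproduces polynomials of degree less than $s$, so Taylor's theorem gives
$$
\|f-\mathcal T_hf\|_\infty+h\|\nabla(f-\mathcal T_hf)\|_\infty\lesssim h^s\|f\|_{C^s}. \tag{15}
$$
Let $h$ be a large constant multiple of $h_*$. If $h^{-p}\le n$, interpolate $\eta$ on $\mathcal X\times\Theta$. Otherwise interpolate each $\eta(x_i,\cdot)$ on $\Theta$. This takes $O(N(h))$ runs, which is at most $m/2$.

By (15), the resulting $\hat\eta$ is rate-optimal, and $|\nabla(\widehat M-M_n)|\lesssim(1+\|\varepsilon\|_n)h_*^{s-1}$ almost everywhere. Lemma 1 and (13) give the upper bound.

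*Part (ii).* We spend the other $m/2$ runs on the multilevel method of Heinrich and Sindambiwe (1999). Put $f_i(\theta)=\eta(x_i,\theta)^2-2y_i\eta(x_i,\theta)$. Then $\|f_i\|_{C^s}\lesssim1+|y_i|$, and $\bar f=n^{-1}\sum_if_i=M_n-\|y\|_n^2$.

Fix $\nu\in(2s,d)$. For an integer $J$, let $n_l=\lceil2^{\nu(J-l)}\rceil$, and draw independent uniform indices $i_{lk}\in\{1,\dots,n\}$. With $\mathcal S_0=\mathcal T_1$ and $\mathcal S_l=\mathcal T_{2^{-l}}-\mathcal T_{2^{1-l}}$ for $l\ge1$, define
$$
\widetilde M=\sum_{l=0}^J\frac1{n_l}\sum_{k=1}^{n_l}\mathcal S_lf_{i_{lk}} .
$$
The runs do not depend on $y$. Their number is $O(\sum_ln_l2^{ld})=O(2^{Jd})$, because $\nu<d$. We may therefore take $h_0:=2^{-J}\asymp m^{-1/d}$. Then $h_0^{s-1}\lesssim n^{-1/2}$ and $(h_*/h_0)^d\asymp K(h_*)\ge n^c$.

Given $y$, the mean of $\widetilde M$ is $\mathcal T_{h_0}\bar f$. Apply (15) and the Marcinkiewicz–Zygmund inequality conditionally on $y$. For $j=0,1$ and almost every $\theta$, since $\nu>2s$,
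$$
\|\nabla^j(\widetilde M-\bar f)(\theta)\|_{L^q}\lesssim h_0^{s-j}+\sum_{l\le J}2^{-l(s-j)}n_l^{-1/2}\lesssim h_0^{s-j}.
$$
This is condition (c) of Lemma 2. Moreover, $\mathbb E\|\nabla\widetilde M\|_\infty\lesssim\sum_l2^{-l(s-1)}\lesssim1$, so Markov's inequality gives condition (b). The interpolant $\hat\eta$ satisfies condition (a). Lemma 2 completes the proof. ∎

## References

Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2024) Estimating the minimizer and the minimum value of a regression function under passive design. *J. Mach. Learn. Res.*, **25**. arXiv:2211.16457.

Bickel, P. J. and Ritov, Y. (2003) Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, **31**, 1033–1053.

Derumigny, A. and Schmidt-Hieber, J. (2023) On lower bounds for the bias-variance trade-off. *Ann. Statist.*, **51**, 1510–1533.

Goldstein, L. and Messer, K. (1992) Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.*, **20**, 1306–1328.

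Heinrich, S. and Sindambiwe, E. (1999) Monte Carlo complexity of parametric integration. *J. Complexity*, **15**, 317–341.

Kennedy, M. C. and O'Hagan, A. (2001) Bayesian calibration of computer models. *J. R. Statist. Soc. B*, **63**, 425–464.

Liu, F., Bayarri, M. J. and Berger, J. O. (2009) Modularization in Bayesian analysis, with emphasis on analysis of computer models. *Bayesian Anal.*, **4**, 119–150.

Low, M. G. (1995) Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, **23**, 824–835.

McGrath, S. and Mukherjee, R. (2022) Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Russo, D. and Zou, J. (2016) Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Stone, C. J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

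Talagrand, M. (1988) An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Am. Math. Soc.*, **104**, 905–909.

Tsybakov, A. B. (1990) Locally-polynomial algorithms of passive stochastic approximation. *Probl. Control Inform. Theory*, **19**, 181–195.

Tuo, R. and Wu, C. F. J. (2015) Efficient calibration for imperfect computer models. *Ann. Statist.*, **43**, 2331–2352.

van der Laan, M. J. and Rubin, D. (2006) Targeted maximum likelihood learning. *Int. J. Biostatist.*, **2**, article 11.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017) A frequentist approach to computer model calibration. *J. R. Statist. Soc. B*, **79**, 635–648. arXiv:1411.4723.

Xu, A. and Raginsky, M. (2017) Information-theoretic analysis of generalization capability of learning algorithms. *Adv. Neural Inf. Process. Syst.*, **30**.
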